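# Short Convergence Proofs for Stochastic Coordinate Descent with Regularized Smooth and Nonsmooth Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tao, Kong, Chu and Wu stated two main theorems on Stochastic Coordinate Descent (SCD). They give the rates $O(1/t)$ and $O(\mu^t)$ for smooth losses, and $O(1/\sqrt t)$ and $O(\ln t/t)$ for nonsmooth losses. We give short, self-contained proofs of all four rates, with explicit constants. Both algorithms copy one random coordinate from a batch update. In the nonsmooth case, the key observation is that the copy cannot travel farther than the batch sequence. The batch path length is then bounded by a telescoping sum, so no conjugate function, Bregman distance or strong convexity inequality is needed. In the smooth case, the known potential argument reduces to one chain of inequalities. We also show that the nonsmooth theorem fails under two other readings of the original pseudocode.

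**Keywords:** Coordinate Descent, Dual Averaging, Regularized Learning, Convergence Rates.

## 1 Introduction

Let $(\mathbf x_1,y_1),\dots,(\mathbf x_m,y_m)$ be labelled examples with $N$ features, and let $f_j$ be the convex loss on the $j$-th example. We consider the minimization over $\mathbb R^N$ of

$$F(\mathbf w)=f(\mathbf w)+\lambda P(\mathbf w),\qquad f=\sum_{j=1}^m f_j, \tag{1}$$

where $\lambda>0$ and $P(\mathbf w)$ is $\|\mathbf w\|_1$ or $\|\mathbf w\|_2^2$. To treat both regularizers together, write

$$\lambda P(\mathbf w)=\sum_{i=1}^N r(w_i),\qquad r(\omega)=\kappa|\omega|+\frac\sigma2\omega^2,$$

with $(\kappa,\sigma)=(\lambda,0)$ or $(0,2\lambda)$. Norms without a subscript are Euclidean.

Tao et al. [12] proposed two SCD algorithms for (1), based on the proximal gradient method and on Regularized Dual Averaging (RDA) [7,13]. Their main results are Theorems 2.1 and 3.2, and we keep these numbers. Neither is fully proved in [12]. The proof of the first applies an inequality for the batch update to the coordinate update, and reaches a false estimate (Example 4.1). The second is justified by one lemma and an analogy with [13].

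For smooth losses, correct proofs are available in [5,6,8,9,11]. The potential "objective plus squared distance" appears in [5,8,11], and separable majorants are used in [6,9]. Our proof rests on these ideas. Compared with Lu and Xiao [5], it removes the composite gradient mapping, the lemmas about it and the expansion of the squared distance. We claim a shorter derivation in this case, but no new method.

For nonsmooth losses, we know of no complete earlier proof for the algorithm of [12]. The closest analysis is that of Deng, Lan and Rangarajan [3], for a related algorithm. Their setting is more general, allowing blocks, noise and Bregman distances. Their proof uses three preparatory lemmas, a sequence of strongly convex auxiliary functions, and a separate estimate of random step sizes for each rate.

Our main simplification concerns this nonsmooth case. We use the be-the-leader argument [4] and the splitting of regret into a look-ahead term and a path length, which Saha, Jain and Tewari [10] applied to RDA. A randomly updated state is also compared with a virtual full iterate in [1], for online gradient descent. We add two observations:

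- Each coordinate of the SCD iterate runs through a subsequence of the batch values. The triangle inequality therefore bounds its path length, with no analysis of delays.
- Increasing the regularization only moves a batch coordinate towards zero. Its path length therefore telescopes.

Sections 2 and 3 state the smooth and nonsmooth results. Section 4 gives examples that delimit them, and Section 5 concludes. The proofs are in the Appendix and do not rely on any of the cited papers.

## 2 SCD for Smooth Losses

We begin with the scheme shared by both algorithms. The one-variable subproblems (6) and (12) of [12] determine the new value of the selected coordinate. That value is one component of a batch update, which we call $\mathbf v^{t+1}$.

**Algorithm 1. SCD with batch updates $\mathbf v^{t+1}$**

> Start from $\mathbf w^1$. For $t=1,2,\dots$:
> 1. Let $\mathbf g^t$ be a subgradient of $f$ at $\mathbf w^t$, and define $\mathbf v^{t+1}$ by (4) or (7) below.
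> 2. Draw $i_t$ uniformly from $\{1,\dots,N\}$, independently of the past.
> 3. Obtain $\mathbf w^{t+1}$ from $\mathbf w^t$ by replacing coordinate $i_t$ with $v^{t+1}_{i_t}$.

Only the selected component of $\mathbf v^{t+1}$ has to be computed. Put $\phi_t=\mathbf E F(\mathbf w^t)$ and $\ell_t(\mathbf y)=\langle\mathbf g^t,\mathbf y\rangle+\lambda P(\mathbf y)$. By convexity of $f$,

$$F(\mathbf w^t)-F(\mathbf u)\le \ell_t(\mathbf w^t)-\ell_t(\mathbf u)\qquad\text{for all }\mathbf u. \tag{2}$$

Let $\mathbf E_t$ denote the average over $i_t$ with the past fixed. If $S(\mathbf y)=\sum_i S_i(y_i)$ is determined before $i_t$ is drawn, then

$$N\,\mathbf E_t\big[S(\mathbf w^{t+1})-S(\mathbf w^t)\big]=S(\mathbf v^{t+1})-S(\mathbf w^t), \tag{3}$$

because both sides equal $\sum_i[S_i(v_i^{t+1})-S_i(w_i^t)]$. This identity is standard; see [5, Lemma 1].

Now assume that $\nabla f$ is $L$-Lipschitz, with $L>0$. *Smooth SCD* is Algorithm 1 with

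$$\mathbf v^{t+1}=\arg\min_{\mathbf y} Q_t(\mathbf y),\qquad Q_t(\mathbf y)=F(\mathbf w^t)+\ell_t(\mathbf y)-\ell_t(\mathbf w^t)+\frac L2\|\mathbf y-\mathbf w^t\|^2. \tag{4}$$

Smoothness and (2) give, respectively, the two inequalities

$$F(\mathbf y)\le Q_t(\mathbf y)\le F(\mathbf y)+\frac L2\|\mathbf y-\mathbf w^t\|^2. \tag{5}$$

For a comparison point $\mathbf u$, define

$$V(\mathbf y)=F(\mathbf y)-F(\mathbf u)+\frac{L+\sigma}2\|\mathbf y-\mathbf u\|^2. \tag{6}$$

**Theorem 2.1.** *Smooth SCD satisfies the following for every $\mathbf w^1$ and every $t\ge1$.*

*i) If $P(\mathbf w)=\|\mathbf w\|_1$, then for every $\mathbf u$,*

$$\phi_t-F(\mathbf u)\le\frac{N}{N+t-1}\Big(F(\mathbf w^1)-F(\mathbf u)+\frac L2\|\mathbf w^1-\mathbf u\|^2\Big).$$

*ii) If $P(\mathbf w)=\|\mathbf w\|_2^2$ and $\mathbf u$ minimizes $F$, then*

$$\phi_t-F(\mathbf u)\le\mu^{t-1}V(\mathbf w^1),\qquad \mu=1-\frac{2\lambda}{N(L+2\lambda)}\in(0,1).$$

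These are the rates $O(L/t)$ and $O(\mu^t)$ of [12]. The bound in i) coincides with that of [5]. The gap to the optimum over a subset of $\mathbb R^N$ is no larger than the gap to the global optimum, so that formulation is covered too.

## 3 SCD for Nonsmooth Losses

In this section $f$ need not be differentiable. Let $h(\mathbf y)=\frac12\|\mathbf y\|^2$ and, as in equation (12) of [12], let $\bar{\mathbf g}^t=\frac1t\sum_{\tau=1}^t\mathbf g^\tau$. *Nonsmooth SCD* is Algorithm 1 with $\mathbf w^1=\mathbf v^1=\mathbf 0$ and

$$\mathbf v^{t+1}=\arg\min_{\mathbf y}\Big\{\langle\bar{\mathbf g}^t,\mathbf y\rangle+\lambda P(\mathbf y)+\frac{\beta_t}{t}h(\mathbf y)\Big\}. \tag{7}$$

We use the hypotheses of [12].

**Assumption 3.1.** *Every component of every $\mathbf g^t$ lies in $[-M,M]$. The input sequence $\{\beta_t\}$ is nonnegative and nondecreasing, and $\beta_1+\sigma>0$.*

Put $a_t=\beta_t+\sigma t$ and $H_t=\sum_{\tau=1}^t1/a_\tau$, with $\beta_0=H_0=0$. Problem (7) is solved by soft thresholding: $v_i^{t+1}=T_t(g_i^1+\dots+g_i^t)$, where

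$$T_t(s)=\arg\min_\omega\Big\{s\omega+t\,r(\omega)+\frac{\beta_t}2\omega^2\Big\}=-\operatorname{sgn}(s)\,\frac{\max\{|s|-\kappa t,\,0\}}{a_t}. \tag{8}$$

All we need to know about dual averaging is the following deterministic statement in one variable.

**Scalar Lemma.** *Let $\gamma_1,\gamma_2,\ldots\in[-M,M]$ and $\psi_\tau(\omega)=\gamma_\tau\omega+r(\omega)$. Set $z_1=0$ and $z_{\tau+1}=T_\tau(\gamma_1+\dots+\gamma_\tau)$. Then for every $u\in\mathbb R$ and every $t$,*

$$\text{(a)}\ \ \sum_{\tau=1}^t\big[\psi_\tau(z_{\tau+1})-\psi_\tau(u)\big]\le\frac{\beta_t}2u^2,\qquad\quad\text{(b)}\ \ \sum_{\tau=1}^t|z_{\tau+1}-z_\tau|\le2MH_t.$$

**Theorem 3.2.** *Under Assumption 3.1, Nonsmooth SCD satisfies, for every $\mathbf u$ and every $t\ge1$,*

$$\sum_{\tau=1}^t\big[\phi_\tau-F(\mathbf u)\big]\le\beta_th(\mathbf u)+2N^2M^2H_t. \tag{9}$$

*In particular, let $\mathbf w^*$ minimize $F$ on $\{h\le D^2\}$, where $D>0$.*

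*i) If $P(\mathbf w)=\|\mathbf w\|_1$ and $c\frac MD\sqrt t\le\beta_t\le C\frac MD\sqrt t$ for all $t$, with $c>0$, then*

$$\frac1t\sum_{\tau=1}^t\phi_\tau-F(\mathbf w^*)\le\Big(C+\frac{4N^2}c\Big)\frac{MD}{\sqrt t}.$$

*ii) If $P(\mathbf w)=\|\mathbf w\|_2^2$ and $\beta_t\le b(1+\ln t)$ for all $t$, then*

$$\frac1t\sum_{\tau=1}^t\phi_\tau-F(\mathbf w^*)\le\Big(bD^2+\frac{N^2M^2}{\lambda}\Big)\frac{1+\ln t}{t}.$$

Every sequence $\{\beta_t\}$ allowed in [12] meets these conditions for suitable $c,C$ or $b$. The choice $c=C=2N$ gives $4NMD/\sqrt t$ in i). The bracket in ii) is at most $\max\{b/2,\,4N^2/\lambda\}\,(2D^2+M^2/4)$, which is the form stated in [12].

**Cost of an iteration.** The full average $\bar{\mathbf g}^t$ need not be formed. Suppose $f_j$ depends only on $\langle\mathbf w,\mathbf x_j\rangle$, as the hinge loss does. With a fixed rule for choosing subgradients, $\mathbf g^\tau=\sum_jc_j^\tau\mathbf x_j$, and $c_j^\tau$ changes only when a coordinate in the support of $\mathbf x_j$ is updated. For each example, store its inner product, its current coefficient, the running sum of its coefficients, and the time that sum was last refreshed. (Similar time stamps are used in [2] to average iterates.) Then

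$$t\,\bar g_i^t=\sum_{j:\,x_{ji}\ne0}x_{ji}\sum_{\tau\le t}c_j^\tau$$

is obtained exactly by visiting only the examples that contain feature $i$. This has the same order of cost as one partial derivative.

**Using only sampled partial derivatives.** The pseudocode in [12] displays the recursion for the selected component of $\bar{\mathbf g}^t$ and is silent about the others. We have followed the definition of $\bar{\mathbf g}^t$ given with its subproblem. If the other components are instead left unchanged, or updated with a zero derivative, the theorem is false (Example 4.3). A sampled version does work if each coordinate counts its own visits. This is a special case of the method of [3], and the Scalar Lemma covers it as well.

**Corollary 3.3.** *Start from $\mathbf 0$. At the $k$-th visit to a coordinate, set it to $T_k(s)$, where $s$ is the sum of the $k$ subgradient components observed at its visits. Under Assumption 3.1,*

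$$\sum_{\tau=1}^t\big[\phi_\tau-F(\mathbf u)\big]\le N\beta_th(\mathbf u)+2N^2M^2H_t.$$

*Hence both rates of Theorem 3.2 hold, with $NC$ and $Nb$ in place of $C$ and $b$ in the bounds.*

## 4 Examples

**Example 4.1 (the smooth bound depends on $N$).** The proof in [12] concludes that $t[\phi_t-F(\mathbf u)]\le\frac L2\|\mathbf w^1-\mathbf u\|^2$. Take $f=\frac L2\|\cdot\|^2$, $P=\|\cdot\|_1$, $N=10$, $\mathbf w^1=\mathbf e_1$ and $\mathbf u=\mathbf 0$. The first step misses coordinate 1 with probability $0.9$. Thus $2\phi_2\ge0.9L>L/2$, contradicting that estimate.

**Example 4.2 (so does the nonsmooth bound).** Let $N$ be even and $d=D\sqrt{2/N}$. Take $f(\mathbf w)=M\sum_i|w_i-d|$, $P=\|\cdot\|_1$ and $\lambda=M/2$. The minimizer is $\mathbf w^*=(d,\dots,d)$, and $h(\mathbf w^*)=D^2$. Each zero coordinate contributes $Md/2$ to the gap. Up to time $t=N/2$, at least $N/2$ coordinates are still zero. The average gap at that time is therefore at least $NMd/4=NMD/(4\sqrt t)$, within a factor 16 of our bound $4NMD/\sqrt t$.

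**Example 4.3 (two readings that fail).** Let $N\ge3$. Take the hinge loss $f(\mathbf w)=\sum_i\max\{0,1-w_i\}$, with $P=\|\cdot\|_2^2$, $\lambda=1$ and $\beta_t=0$. The selected coordinate is updated by

$$\bar g_i\leftarrow\frac{(t-1)\bar g_i+g_i^t}{t},\qquad w_i\leftarrow-\frac{\bar g_i}2.$$

Under both readings below, $\bar{\mathbf g}$ stays in $[-1,0]^N$ and $\mathbf w$ stays in $[0,\frac12]^N$. Hence $g_i^t=-1$ throughout, and $F(\mathbf w)-\min F=\sum_i(\frac12-w_i)^2$.

First suppose that unselected components of $\bar{\mathbf g}$ are left unchanged. A visit at time $s$ multiplies $\frac12-w_i$ by $1-1/s$. Using $1-\frac1{Ns}\ge(1-\frac1s)^{1/N}$ for $s\ge2$, we get

$$\mathbf E\Big[\frac12-w_i^t\Big]=\frac12\prod_{s=1}^{t-1}\Big(1-\frac1{Ns}\Big)\ge\frac12\Big(1-\frac1N\Big)t^{-1/N}.$$

By Jensen's inequality, $\phi_t-\min F\ge\frac N4(1-\frac1N)^2t^{-2/N}$. The average gap is therefore not $O(\ln t/t)$.

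Next suppose that unselected components are multiplied by $(t-1)/t$. Then $-\bar g_i$ is the frequency of visits to $i$, so $w_i^t\to1/(2N)$ almost surely. By bounded convergence, the expected gap tends to $\frac N4(1-\frac1N)^2>0$.

## 5 Conclusion

Both main theorems of [12] follow from the averaging identity (3). For smooth losses, it is applied once to the sum of the majorant and the squared distance. For nonsmooth losses, it is applied once to the linearized objective, and what remains is a path length bounded for every outcome of the sampling. The two regularizers need separate treatment only in the last step of each proof.

## Appendix

**Proof of Theorem 2.1.** Let $S=Q_t+\frac{L+\sigma}2\|\cdot-\mathbf u\|^2$, which is separable, and write $\mathbf v=\mathbf v^{t+1}$. The function $Q_t-\frac{L+\sigma}2\|\cdot-\mathbf v\|^2$ is convex and has the same subgradients at $\mathbf v$ as $Q_t$, so $\mathbf v$ minimizes it. Comparing its values at $\mathbf v$ and $\mathbf u$ gives $S(\mathbf v)\le Q_t(\mathbf u)$. Together with (3), (5) and $Q_t(\mathbf w^t)=F(\mathbf w^t)$, this yields

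$$
\begin{aligned}
N\,\mathbf E_t\big[V(\mathbf w^{t+1})-V(\mathbf w^t)\big]
&\le N\,\mathbf E_t\big[S(\mathbf w^{t+1})-S(\mathbf w^t)\big]=S(\mathbf v)-S(\mathbf w^t)\\
&\le Q_t(\mathbf u)-S(\mathbf w^t)\le F(\mathbf u)-F(\mathbf w^t)-\frac\sigma2\|\mathbf w^t-\mathbf u\|^2.
\end{aligned}\tag{10}
$$

i) Since $\mathbf v$ minimizes each summand of $Q_t$, we have $F(\mathbf w^{t+1})\le Q_t(\mathbf w^{t+1})\le Q_t(\mathbf w^t)=F(\mathbf w^t)$. So $\phi_t$ is nonincreasing. Taking expectations in (10) and summing over the first $t-1$ steps gives

$$(N+t-1)\big[\phi_t-F(\mathbf u)\big]\le N\,\mathbf EV(\mathbf w^t)+\sum_{\tau=1}^{t-1}\big[\phi_\tau-F(\mathbf u)\big]\le N\,V(\mathbf w^1).$$

ii) Since $F(\mathbf w^t)\ge F(\mathbf u)$, the right side of (10) is at most $-\frac{\sigma}{L+\sigma}V(\mathbf w^t)$. Hence $\mathbf EV(\mathbf w^{t+1})\le\mu\,\mathbf EV(\mathbf w^t)$, and the claim follows from $\phi_t-F(\mathbf u)\le\mathbf EV(\mathbf w^t)$. ∎

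**Proof of the Scalar Lemma.** (a) Let $q_\tau(\omega)=\sum_{k\le\tau}\psi_k(\omega)+\frac{\beta_\tau}2\omega^2$, with $q_0=0$. By (8), $z_{\tau+1}$ minimizes $q_\tau$. Since $\beta_\tau\ge\beta_{\tau-1}$,

$$\psi_\tau(z_{\tau+1})\le q_\tau(z_{\tau+1})-q_{\tau-1}(z_{\tau+1})\le\min q_\tau-\min q_{\tau-1}.$$

Summing gives $\sum_{\tau\le t}\psi_\tau(z_{\tau+1})\le\min q_t\le q_t(u)$, which is (a).

(b) Let $y=T_\tau(\gamma_1+\dots+\gamma_{\tau-1})$, the new map applied to the old sum. The threshold and the denominator in (8) are nondecreasing in time, so $y$ lies between $0$ and $z_\tau$. (For $\tau=1$, both $y$ and $z_1$ are $0$.) Also, $T_\tau$ is $1/a_\tau$-Lipschitz, so $|z_{\tau+1}-y|\le M/a_\tau$. Therefore

$$|z_{\tau+1}-z_\tau|\le|z_\tau|-|y|+\frac M{a_\tau}\le|z_\tau|-|z_{\tau+1}|+\frac{2M}{a_\tau}.$$

Sum over $\tau$ and use $z_1=0$. ∎

**Proof of Theorem 3.2.** All sums run over $\tau=1,\dots,t$. By (2), and by (3) with $S=\ell_\tau$,

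$$\sum\big[\phi_\tau-F(\mathbf u)\big]\le\mathbf E\sum\big[\ell_\tau(\mathbf v^{\tau+1})-\ell_\tau(\mathbf u)\big]+N\,\mathbf E\sum\big[\ell_\tau(\mathbf w^\tau)-\ell_\tau(\mathbf w^{\tau+1})\big].$$

Fix any outcome of the sampling. The Scalar Lemma applies to each coordinate $i$, with $\gamma_\tau=g_i^\tau$ and $z_\tau=v_i^\tau$. By (a), the first sum on the right is at most $\beta_th(\mathbf u)$.

In the second sum, the regularizer telescopes to $-\lambda P(\mathbf w^{t+1})\le0$. The linear part is at most

$$M\sum\|\mathbf w^{\tau+1}-\mathbf w^\tau\|_1\le M\sum\|\mathbf v^{\tau+1}-\mathbf v^\tau\|_1\le2NM^2H_t.$$

The first inequality is the triangle inequality: coordinate $i$ of $\mathbf w$ starts at $v_i^1$, and the values assigned to it form a subsequence of $v_i^2,\dots,v_i^{t+1}$. The second inequality is (b). This proves (9).

Finally, take $\mathbf u=\mathbf w^*$, so that $h(\mathbf u)\le D^2$. In case i), $H_t\le2D\sqrt t/(cM)$. In case ii), $H_t\le(1+\ln t)/(2\lambda)$. Substitute into (9) and divide by $t$. ∎

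**Proof of Corollary 3.3.** Fix an outcome and a coordinate $i$, visited $n\le t$ times. Let $\gamma_k$ be the subgradient component observed at the $k$-th visit. In the notation of the Scalar Lemma, the coordinate equals $z_k$ just before that visit. Telescoping $r$ and using (b) gives $\sum_{k\le n}[\psi_k(z_k)-\psi_k(z_{k+1})]\le2M^2H_n$. Adding (a) and using $n\le t$, we obtain

$$\sum_{\tau\le t:\ i_\tau=i}\big[g_i^\tau(w_i^\tau-u_i)+r(w_i^\tau)-r(u_i)\big]\le\frac{\beta_t}2u_i^2+2M^2H_t.$$

Sum over $i$. Each $i_\tau$ is uniform and independent of the past, so the left side has expectation $\frac1N\mathbf E\sum_{\tau\le t}[\ell_\tau(\mathbf w^\tau)-\ell_\tau(\mathbf u)]$. Now apply (2). ∎
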